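# Replacing Noise by Subsampling on Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling is usually analysed as an amplifier of privacy that comes from another source. We ask what it achieves alone, when a fixed deterministic symmetric query is evaluated on a random sample.

Let the entries come from a finite set $W$, let $0<\varepsilon\le1$ and $0<\delta\le 1/10$, and put $\Lambda=\ln(n\log_2|W|/\delta)$. Every $(\varepsilon,\delta)$-differentially private mechanism on $n$ unordered entries can be replaced by such a query, with $(3\varepsilon,O(\delta))$-differential privacy. For a prescribed bounded loss, the accuracy guarantee is kept up to $O(\delta)$ and up to a change of $O(\Lambda\sqrt n/\varepsilon)$ entries. For sampling without replacement and $\delta\le\varepsilon^2/30$, this price is optimal apart from the factor $\Lambda$. A dependence on $\log\log|W|$ is unavoidable.

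Under statistical privacy, the sample and the change of entries can both be dispensed with once $C\Lambda$ of the independent entries have no value of probability above $1/(C\Lambda)$, for an absolute constant $C$. The queries are obtained by the probabilistic method and need not be efficient.

**Keywords:** statistical privacy · sampling · noiseless mechanisms · privacy–utility tradeoff

## 1 Introduction

A curator who adds no noise has two sources of randomness left, the data and the choice of a sample. Breutigam and Reischuk [5] study their interaction under *statistical privacy* (SP) [4,6]. As in noiseless and distributional privacy [3,2], the adversary knows the distribution of the entries but not their values. The mechanisms of [5] apply a deterministic symmetric query to a sample. That paper bounds the amplification for a given query and evaluates the bounds for property queries. It leaves open other types of queries and the tradeoff between privacy and utility.

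Behind both problems is the question of how powerful these mechanisms are. Which tasks can they solve privately, and how much accuracy do they lose compared with arbitrary noise?

Earlier work suggests that they are weak against a well-informed adversary. Amplification theorems for differential privacy (DP) [1] give only $\delta=m/n$ for a deterministic query on $m$ out of $n$ entries, and for the sample histogram this cannot be improved [18]. Sampling does protect a histogram if rare values are absent or suppressed [9,17,10]. But suppression leaves nothing when all entries are distinct, as is typical of high-dimensional data. Even in combination with standard noise mechanisms, sampling can worsen the tradeoff [21].

We show that on finite domains sampling can replace *every* DP mechanism. For $\varepsilon,\delta,\Lambda$ as in the abstract and a prescribed loss, we prove the following.

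- **Uncertain data.** A deterministic query matches the expected loss of the mechanism up to $O(\delta)$ and is $(2\varepsilon,O(\delta))$-SP. This holds for all product distributions with $C\Lambda$ sufficiently diffuse entries, even if the adversary knows all other entries (Theorem 1).
- **Arbitrary data.** After $d\le n/2$ random entries are omitted, a deterministic query is $(3\varepsilon,O(\delta))$-DP. It is accurate up to a change of $O(d+\Lambda^2n/(d\varepsilon^2))$ entries (Theorem 2 and Corollary 1). There are versions for Poisson sampling, sampling with replacement and learning.
- **Optimality.** For sampling without replacement and $\delta\le\varepsilon^2/30$, both terms are needed, apart from the factor $\Lambda^2$ and the trivial bound $n$. The worst-case price of giving up noise is therefore $\sqrt n/\varepsilon$ entries, up to a factor $O(\Lambda)$ (Theorem 3).
- **Domain size.** Universality fails once $\log\log|W|$ exceeds a constant times $n$ (Theorem 4).

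Our query is in general not the original statistic evaluated on the sample. It is a public function that may distort the statistic, but it uses no random coins.

Several ingredients have predecessors. Lemma 1 combines a smoothed choice among shared random candidates, as in the Poisson private representation [19], with Newman's method of fixing shared randomness [22]. The number of random bits needed for DP is studied in [7] for counting queries and in [15] through stability. Taking an algorithm's coins from its input goes back to [12], and deterministic extraction for small families of sources to [24]. That a DP output leaves input bits unpredictable was used in [20]. Treating frequent and rare values separately resembles crowd-blending privacy [11]. Theorem 4 follows the route from few random bits to stability in [15], using max-information [23] and a topological argument in the spirit of [8].

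Section 2 fixes the model. Section 3 removes the coins of a mechanism whose input is random enough, and Section 4 treats arbitrary inputs by sampling. Section 5 contains the lower bounds. The appendix states the standard results that we use.

## 2 Preliminaries

Throughout, $2\le|W|<\infty$, $0<\varepsilon\le1$ and $0<\delta\le1/10$. All constants, including those in $O(\cdot)$, are absolute.

**Definition 1 (Databases and queries).** Let $\mathcal W_m$ be the set of multisets of $m$ values from $W$. We write $S(B)$ for the number of entries of $S$ in $B\subseteq W$, and $S\pm u$ for adding or removing one copy of $u$. The distance of $S,S'\in\mathcal W_m$ is $\frac12\sum_u|S(u)-S'(u)|$. Databases at distance one are *neighbors*.

A *query* is a function $F:\mathcal W_m\to A$, or a family of such functions if the size varies. Queries are thus deterministic and symmetric. A *mechanism* $M$ assigns a distribution on $A$ to each database.

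A mechanism on sequences fits this model after its input is shuffled.

Write $P\approx_{\varepsilon,\delta}P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. For random variables the notation refers to their laws.

**Definition 2 (Privacy).** $M$ is $(\varepsilon,\delta)$-DP if $M(D)\approx_{\varepsilon,\delta}M(D')$ for all neighbors. It is $(\varepsilon,\delta)$-SP for a product distribution $\mu$ if $M(\mathcal D_{j,v})\approx_{\varepsilon,\delta}M(\mathcal D_{j,w})$ for all $j$ and all $v,w\in W$. Here $\mathcal D_{j,v}$ is drawn from $\mu$ with entry $j$ set to $v$.

DP is equivalent to SP for all product distributions.

The relation $\approx$ is preserved by postprocessing and by mixtures with common weights. Chaining a bounded number of such relations, with bounded $\varepsilon$'s, adds the $\varepsilon$'s and changes $\delta$ by a constant factor. For discrete $P\approx_{\varepsilon,\delta}P'$ we also have

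$$P\{y:\ P(y)>2e^\varepsilon P'(y)\}\le2\delta, \tag{1}$$

because this event $E$ satisfies $P(E)\le P(E)/2+\delta$.

**Definition 3 (Sampling).** $\mathtt{SAMP}_{n,m}$ draws $m$ of $n$ entries uniformly without replacement, and $\mathtt{SAMP}^+_{n,m}$ draws them with replacement. Poisson sampling with rate $\lambda$ keeps each entry independently with probability $\lambda$.

**Definition 4 (Loss and tolerance).** A *loss* is a measurable function $L:\mathcal W_m\times A\to[0,1]$. The *error* of $M$ for $L$ is $\max_S\mathbf E\,L(S,M(S))$. The loss with *tolerance* $s$ is

$$L_s(S,a)=\min\{L(S',a):\ S'\text{ has distance at most }s\text{ from }S\}.$$

For example, let $L$ indicate that some answer to a list of counting queries is off by more than $\alpha$. Then $L_s=0$ implies that all answers are within $\alpha+s$.

For mechanisms on $m$ entries we put $h=m\ln|W|$ and $\Lambda=\ln(m\log_2|W|/\delta)$. Thus $|\mathcal W_m|\le e^h$, and both $h/\delta$ and $m/\delta$ are at most $e^\Lambda$.

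## 3 From Private Mechanisms to Deterministic Queries

Fix an $(\varepsilon,\delta)$-DP mechanism $M$ on $\mathcal W_m$ and a family $\mathcal L$ of at most $|W|^m$ losses. We first make the output distributions sparse.

**Lemma 1.** There is a $(2\varepsilon,O(\delta))$-DP mechanism $M_1$ such that each $M_1(S)$ has at most $q=O(h/\delta^3)$ possible outputs, and

$$|\mathbf E\,L(S,M_1(S))-\mathbf E\,L(S,M(S))|=O(\delta)\qquad\text{for all }S\in\mathcal W_m,\ L\in\mathcal L.$$

*Proof.* Let $\sigma=\sum_SM(S)$, and let $p_S\le1$ be the density of $M(S)$ with respect to $\sigma$. For $x>0$ put $\omega(p,x)=(p/(p+x))^2$. This function increases in $p$ and satisfies

$$\omega(e^\varepsilon p,x)\le e^{2\varepsilon}\omega(p,x),\qquad \int_0^\infty\omega(p,x)\,dx=p,\qquad \int_0^{p/\delta}\omega(p,x)\,dx=\frac p{1+\delta}.$$

Let $\rho$ be the product of $\sigma$ and Lebesgue measure on $(0,1/\delta]$. Define

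$$g_S(a,x)=\omega(p_S(a),x)\,\mathbf 1[x\le p_S(a)/\delta]\in[0,1].$$

Then

$$\int g_S\,d\rho=\frac1{1+\delta},\qquad \int g_S\,L(S,a)\,d\rho=\frac{\mathbf E\,L(S,M(S))}{1+\delta},\qquad \rho(g_S>0)=\frac1\delta. \tag{2}$$

For neighbors $S,S'$ let $\bar p=\min(p_S,e^\varepsilon p_{S'})$. Since $\omega(\bar p,x)\le e^{2\varepsilon}\omega(p_{S'},x)$,

$$(g_S-e^{2\varepsilon}g_{S'})^+\le[\omega(p_S,x)-\omega(\bar p,x)]+e^{2\varepsilon}[\omega(p_{S'},x)-g_{S'}].$$

Both brackets are nonnegative. The first has integral at most $\int(p_S-e^\varepsilon p_{S'})^+d\sigma\le\delta$, and the second at most $\delta$. Hence

$$\int(g_S-e^{2\varepsilon}g_{S'})^+\,d\rho\le9\delta. \tag{3}$$

Let $|\rho|$ be the total mass of $\rho$. Draw $t|\rho|$ independent points $z_i=(a_i,x_i)$ from $\rho/|\rho|$, where $t\in[Ch/\delta^2,2Ch/\delta^2]$ makes this number an integer.

Each integrand $\varphi$ in (2) and (3) has values in $[0,1]$ and integral at most 1. By (A1), $t^{-1}\sum_i\varphi(z_i)$ is within $\delta$ of its integral except with probability $2e^{-\delta^2t/3}$. Likewise, at most $2t/\delta$ points have $g_S>0$, except with probability $e^{-t/3}$. There are at most $4e^{2h}$ such conditions. For large $C$ some choice of points meets all of them, and we fix it.

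Let $M_1(S)$ output $a_i$ with probability proportional to $g_S(z_i)$. The normalizing sum lies in $t(1\pm2\delta)$. Thus (2) gives the claims on losses and supports, and (3) gives privacy. ∎

Next we fix one output for every input. The randomness must then come from the input, and we need it in the following form.

**Definition 5 (Cube).** A *$K$-cube* is a family of $2^K$ distinct databases

$$S_0+u_{1,z_1}+\dots+u_{K,z_K},\qquad z\in\{0,1\}^K,$$

where $S_0\in\mathcal W_{m-K}$ and $u_{i,0},u_{i,1}\in W$.

From now on $K=\lceil C_1\Lambda\rceil$ for a large constant $C_1$.

**Lemma 2.** For every $\mathcal R\subseteq\mathcal W_m$ there is a query $F_1$ with the following property. If $S$ is uniform on any $K$-cube, then for all events $E$ and all $L\in\mathcal L$,

$$|\Pr[S\in\mathcal R,\,F_1(S)\in E]-\Pr[S\in\mathcal R,\,M_1(S)\in E]|=O(\delta),$$

$$|\mathbf E\,\mathbf 1_{\mathcal R}(S)L(S,F_1(S))-\mathbf E\,\mathbf 1_{\mathcal R}(S)L(S,M_1(S))|\le\delta .$$

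*Proof.* Fix a cube, let $z$ be its uniform index, and let $Y=M_1(S)$. Write $P$ for point probabilities under their joint law.

Given $z_{<i}$, the laws of $Y$ for $z_i=0$ and $z_i=1$ are mixtures over pairs of neighbors. They are therefore $(2,O(\delta))$-close. Call $i$ *exposed* if

$$P(Y\mid z_{<i},z_i)>2e^2\,P(Y\mid z_{<i},1-z_i).$$

By (1), each $i$ is exposed with probability $O(\delta)$. By Markov's inequality, more than $K/2$ indices are exposed only with probability $O(\delta)$. An index that is not exposed satisfies $P(z_i\mid z_{<i},Y)\le 2e^2/(1+2e^2)\le15/16$. Multiplying these bounds gives $P(z\mid Y)\le e^{-K/32}$, except with probability $O(\delta)$.

By sparsity, $P(Y\mid z)\ge\delta/q$ except with probability $\delta$. When both inequalities hold and $C_1$ is large,

$$P(Y)=2^{-K}\frac{P(Y\mid z)}{P(z\mid Y)}\ge2^{-K}e^{K/32}\frac\delta q\ge\frac{2^{-K}}{\delta^2}.$$

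So there is a set $A^*$ of at most $\delta^22^K$ answers with $\Pr[Y\notin A^*]=O(\delta)$.

Now draw $F_1(S)$ from $M_1(S)$, independently for all $S\in\mathcal W_m$. Consider the averages over the cube of $\mathbf 1[S\in\mathcal R,F_1(S)\in E]$ for $E\subseteq A^*$, and of $\mathbf 1_{\mathcal R}(S)L(S,F_1(S))$ for $L\in\mathcal L$. Each is an average of $2^K$ independent variables in $[0,1]$. There are at most $e^{2h}$ cubes. By (A2), the probability that any of these averages, on any cube, is more than $\delta$ from its mean is at most

$$2e^{2h}\big(2^{\delta^22^K}+e^h\big)\exp(-2\delta^22^K).$$

This is less than 1, since $\delta^22^K\ge4h+2$ for large $C_1$. Fix an $F_1$ without such a deviation. The case $E=A^*$ shows that $\Pr[S\in\mathcal R,F_1(S)\notin A^*]=O(\delta)$. This extends the first claim to all events. ∎

If the data are uncertain, these two lemmas already suffice.

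**Theorem 1.** Let $M$ be $(\varepsilon,\delta)$-DP on $\mathcal W_m$, and let $\mathcal L$ contain at most $|W|^m$ losses. There is a single query $F$ such that the following holds for every product distribution $\mu$ in which more than $4K$ entries have no value of probability above $1/(4K)$. The query $F$ is $(2\varepsilon,O(\delta))$-SP for $\mu$, and for $\mathcal D\sim\mu$ and all $L\in\mathcal L$,

$$|\mathbf E\,L(\mathcal D,F(\mathcal D))-\mathbf E\,L(\mathcal D,M(\mathcal D))|=O(\delta).$$

*Proof.* Take $F=F_1$ with $\mathcal R=\mathcal W_m$. Fix $j$ and $v$, and choose $4K$ of the diffuse entries other than $j$. Generate each of them by drawing two independent copies $X_i,X_i'$ and selecting one with a fair coin.

Scan the pairs until $K$ of them are marked. Mark a pair if $X_i$ differs from $X_i'$ and from all values in earlier marked pairs. This happens with conditional probability at least $1/2$. Hence $K$ pairs are marked except with probability $e^{-K/2}\le\delta$.

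Condition on everything except the coins of the marked pairs. These coins can be read off from the multiplicities of the marked values $X_i$, starting with the last one. So the database is uniform on a $K$-cube.

Thus $\mathcal D_{j,v}$, and by averaging also $\mathcal D$, is within total variation distance $\delta$ of a mixture of uniform distributions on cubes. Lemmas 1 and 2 give both claims. ∎

## 4 Privacy by Subsampling Alone

For an arbitrary database, even a sample may contain too little randomness. If all entries are equal, a sample of fixed size contains none. We show that in such cases a rounded histogram describes the sample well, and that the switch between the two situations is itself private.

**Theorem 2.** Let $M$ be $(\varepsilon,\delta)$-DP on $\mathcal W_m$ with error at most $\beta$ for $L$, and let $1\le d\le m$. There are a query $F$ and a tolerance $s=O(\Lambda^2m/(d\varepsilon^2))$ such that:

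1. $F\circ\mathtt{SAMP}_{n,m}$ is $(3\varepsilon,O(\delta))$-DP for every $n\ge m+d$.
2. $F$ is $(3\varepsilon,O(\delta))$-SP for $\nu^m$, for every distribution $\nu$ on $W$.
3. $\mathbf E\,L_s(S,F(S))\le\beta+O(\delta)$, both for a sample $S$ of any database as in 1 and for $S\sim\nu^m$.

### 4.1 Sampling without Replacement

We treat independent draws at the same time. Let $b_0=C_2\Lambda m/(d\varepsilon^2)$, where $C_2$ is large compared with $C_1$. If $b_0>m$, we may take $s\ge m$, and a constant query proves the theorem. So assume $b_0\le m$, which implies $d\ge C_2\Lambda$.

Choose a real $b\in[b_0,3b_0]$ such that $m/b$ is an integer plus $\frac12$. The half will hide the number of rare entries when that number is too small to fluctuate. For a multiset $S$ of any size, define the rounded histogram

$$Q_S(u)=\lfloor S(u)/b\rfloor .$$

Put $k=5K$. Call $S\in\mathcal W_m$ *simple* if $Q_S$ has at most $k$ nonzero coordinates and $m-b\sum_uQ_S(u)\le kb$. This property depends only on $Q_S$. Two simple databases with the same rounded histogram have distance at most $kb$.

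Let $G$ be any map from rounded histograms to answers. Apply Lemma 2 to the set $\mathcal R$ of databases that are not simple, and define

$$F(S)=\begin{cases}G(Q_S)&S\text{ simple},\\F_1(S)&\text{otherwise},\end{cases}\qquad N(S)=\begin{cases}G(Q_S)&S\text{ simple},\\M_1(S)&\text{otherwise}.\end{cases}$$

The mechanism $N$ is used only in the analysis. For neighbors $S,S'$,

$$N(S)\approx_{2\varepsilon,O(\delta)}N(S')\quad\text{if }Q_S=Q_{S'}\text{ or if neither is simple.} \tag{4}$$

Let $T$ be the $m-1$ sampled entries other than the critical one. There are two settings.

- **(WOR)** $T$ is drawn without replacement from a database $D^-$ of size $n-1$, where $n\ge m+d$. Here we put $\nu=D^-/(n-1)$.
- **(IID)** $T$ consists of independent draws from $\nu$.

In both settings write $\bar T(B)=\mathbf E\,T(B)=(m-1)\nu(B)$.

**Lemma 3.** $N(T+x)\approx_{3\varepsilon,O(\delta)}N(T+x')$ for all $x,x'\in W$.

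*Proof.* Let $V=\{u:\bar T(u)\ge b/8\}$ and $U=W\setminus V$. The *groups* are the singletons in $V$, together with $U$ if $\bar T(U)\ge b/8$. Call $T$ *good* if:

- for each group $B$, the count $T(B)$ is within a factor $1\pm\varepsilon/40$ of its mean, and in (WOR) so is $D^-(B)-T(B)$;
- $T(u)\le b/2$ for all $u\in U$, and $T(U)\le b/4$ if $U$ is not a group.

There are at most $m$ groups. All means in the first condition are at least $db/(8m)\ge C_2\Lambda/(8\varepsilon^2)$. For the second condition, split $U$ into at most $m$ sets of expected count at most $b/4$. By (A1) and a union bound, $T$ is good except with probability $\delta$. For good $T$, adding a value from $U$ does not change $Q_T$.

Call $S\in\mathcal W_m$ *typical* if, for each group $B$, the number $S(B)$, and in (WOR) also $D^-(B)-S(B)+1$, is within a factor $1\pm\varepsilon/20$ of the corresponding mean above. If $T$ is good, then $T+u$ is typical for every $u$.

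For a group $B$, let $u_B$ be one further value from $B$. For a singleton, this is its element. For $B=U$, it is a draw from $\nu(\cdot\mid U)$ in (IID), and a uniformly chosen undrawn entry with value in $U$ in (WOR). If there is no such entry, choose any value; the result is then not typical.

The multinomial and hypergeometric formulas give, for typical $S$,

$$\Pr[T+u_B=S]=w(S)\,Z_B(S), \tag{5}$$

where

$$w(S)=\frac{\nu^m(S)}m,\qquad Z_B(S)=\frac{S(B)}{\nu(B)}\qquad\text{in (IID)},$$

$$w(S)=\frac{\prod_u\binom{D^-(u)}{S(u)}}{\binom{n-1}{m-1}},\qquad Z_B(S)=\frac{S(B)}{D^-(B)-S(B)+1}\qquad\text{in (WOR)}.$$

Here $\nu^m(S)$ is the probability of the multiset $S$. For typical $S$ and any two groups,

$$\frac{Z_B(S)}{Z_{B'}(S)}\le\Big(\frac{1+\varepsilon/20}{1-\varepsilon/20}\Big)^2\le e^{\varepsilon/4}. \tag{6}$$

Consequently $T+u_B\approx_{\varepsilon,\delta}T+u_{B'}$.

This settles the case $x,x'\in V$. The case $x,x'\in U$ follows from (4). So let $x\in U$ and $x'\in V$, and put $j=|V|$.

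*Case 1: $U$ is a group.* By (4), $N(T+x)\approx_{2\varepsilon,O(\delta)}N(T+u_U)$. Combine this with $T+u_U\approx_{\varepsilon,\delta}T+x'$.

*Case 2: $j>17k$.* A simple database has at most $k+16k$ values of multiplicity at least $b/16$. For good $T$, therefore, neither $T+x$ nor $T+x'$ is simple, and (4) applies.

*Case 3: $U$ is not a group and $j\le17k$.* We construct a random value $u^*\in V$ such that adding it preserves $Q_T$ for good $T$, and $T+u^*$ has nearly the law of $T+x'$.

A *box* $\mathcal B$ is the set of multisets, of any size, with a given rounded histogram $Q$ and given multiplicities on $U$ of total $t\le b/4$. It is a product of $j$ integer intervals. Let $\mathcal B_i$ be its set of members of size $i$, and let $m_-,m_+$ be the smallest and largest sizes. With $|Q|=\sum_uQ(u)$,

$$b|Q|\le m_-\le t+b|Q|+j,\qquad b(|Q|+j)-j\le m_+\le t+b(|Q|+j).$$

Suppose that the box has a member of size $m-1$ or $m$. Then $b|Q|\le m$ and $b(|Q|+j)\ge m-1-t>m-b/2$. Since $m/b$ is an integer plus $\frac12$, we obtain $b|Q|\le m-b/2$ and $b(|Q|+j)\ge m+b/2$. For large $C_2$ we have $j\le\varepsilon b/20$, and hence

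$$m-m_-\ge b/5,\qquad m_+-m\ge b/5.$$

Give each pair $(S-u,S)\in\mathcal B_{m-1}\times\mathcal B_m$ a weight equal to the excess of $S(u)$ over the lower end of its interval. Summing the weights from either side gives

$$(m-m_-)|\mathcal B_m|\le(m-1-m_-+j)|\mathcal B_{m-1}|.$$

Reflecting the intervals gives $(m_+-m+1)|\mathcal B_{m-1}|\le(m_+-m+j)|\mathcal B_m|$. The two sizes therefore differ by a factor of at most $1+5j/b\le e^{\varepsilon/4}$.

By (A3), there is a Markov kernel $\kappa$ that adds one value from $V$ and maps the uniform distribution on $\mathcal B_{m-1}$ to that on $\mathcal B_m$. Thus, for $S\in\mathcal B_m$,

$$\sum_{u\in V}\kappa(S-u,S)=\frac{|\mathcal B_{m-1}|}{|\mathcal B_m|}\in[e^{-\varepsilon/4},e^{\varepsilon/4}], \tag{7}$$

where terms with $S-u\notin\mathcal B$ are zero.

If $T(U)\le b/4$, choose $u^*$ by the kernel of the box containing $T$. Otherwise put $u^*=x'$. For good $T$ we have $Q_{T+u^*}=Q_T=Q_{T+x}$, so (4) gives $N(T+x)\approx_{2\varepsilon,O(\delta)}N(T+u^*)$.

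For typical $S$ with $S(U)\le b/4$, equation (5) gives

$$\Pr[T+u^*=S]=w(S)\sum_{u\in V}Z_{\{u\}}(S)\,\kappa(S-u,S).$$

By (6) and (7), this is within a factor $e^{\pm\varepsilon/2}$ of $\Pr[T+x'=S]$. Both laws give mass at least $1-\delta$ to these $S$. Hence $T+u^*\approx_{\varepsilon,\delta}T+x'$, which completes the proof. ∎

It remains to see that enough randomness is present whenever $F_1$ is used.

**Lemma 4.** For every $x$, either $T+x$ is simple with probability at least $1-\delta$, or its law is within total variation distance $\delta$ of a mixture of uniform distributions on $K$-cubes.

*Proof.* List the values as $u_1,u_2,\dots$ in order of decreasing $\nu$, and let $H=\{u_i:i>2K\}$.

A database that is not simple has more than $3Kb$ entries in $H$. Indeed, either more than $5K$ values have multiplicity at least $b$, or the rounding remainders, each less than $b$, sum to more than $5Kb$. If $\bar T(H)<Kb$, then (A1) gives $\Pr[T(H)\ge2Kb]\le\delta$, and the first alternative holds.

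Suppose that $\bar T(H)\ge Kb$. For $1\le r\le2K$ let $W_r=\{u_i:i\equiv r\pmod{2K}\}$. By the ordering,

$$\bar T(W_1)\ge\dots\ge\bar T(W_{2K})\ge\frac{\bar T(H)}{2K}\ge\frac b2 .$$

In particular, $B=W_1\cup\dots\cup W_K$ has $\nu(B)\ge1/2$.

Let $g=\lfloor d/8\rfloor\ge d/16$. Draw $X_1,\dots,X_g$, then $X_1',\dots,X_g'$, and then $m-1-g$ further entries, without replacement in (WOR) and independently in (IID). Keep the further entries and one member of each pair $(X_i,X_i')$, chosen by a fair coin. By exchangeability, the result has the law of $T$.

Fix $r>K$. The number of $i$ with $X_i\in W_r$ has mean at least $gb/(2m)\ge C_2\Lambda/32$. Given all earlier draws, each $X_i'$ lies in $B$ with probability at least $1/4$. In (WOR) this holds because $2g\le(n-1)/4$. So the probability that no pair lies in $W_r\times B$ is at most

$$2e^{-C_2\Lambda/384}+(3/4)^{C_2\Lambda/64}\le\delta/K .$$

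Except with probability $\delta$, we can thus select one such pair for each $r>K$. Condition on all draws and on the coins of the other pairs. The count in $W_r$ determines the coin of the pair selected for $r$. Hence $T+x$ is uniform on a $K$-cube. ∎

*Proof of Theorem 2.* By Lemmas 2 and 4, $F(T+x)$ and $N(T+x)$ have total variation distance $O(\delta)$. Lemma 3 therefore gives

$$F(T+x)\approx_{3\varepsilon,O(\delta)}F(T+x').$$

In (IID) this is claim 2. In (WOR) it is claim 1 conditional on the critical entry being drawn. If that entry is not drawn, its value has no effect. Claims 1 and 2 thus hold for every $G$.

In both settings, the full sample $S$ is a mixture of samples of the form $T+x$: condition on the first draw. Lemmas 1, 2 and 4 give

$$|\mathbf E\,\mathbf 1_{\mathcal R}(S)L(S,F(S))-\mathbf E\,\mathbf 1_{\mathcal R}(S)L(S,M(S))|=O(\delta)\qquad(L\in\mathcal L). \tag{8}$$

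Take $\mathcal L=\{L\}$. For each rounded histogram $Q$ of a simple database, fix a representative $S_Q\in\mathcal W_m$ and an answer $G(Q)$ with $L(S_Q,G(Q))\le\beta$. Such an answer exists because $M$ has error at most $\beta$. With $s=kb$, every simple $S$ has $L_s(S,F(S))\le\beta$. By (8), the other samples contribute at most $\beta\Pr[S\in\mathcal R]+O(\delta)$. This proves claim 3. ∎

We can now compare with a mechanism that sees the whole database.

**Corollary 1.** Let $M$ be $(\varepsilon,\delta)$-DP on $\mathcal W_n$ with error at most $\beta$ for $L$. For $1\le d\le n/2$ there is a query $F$ such that $F\circ\mathtt{SAMP}_{n,n-d}$ is $(3\varepsilon,O(\delta))$-DP and has error at most $\beta+O(\delta)$ for $L_s$, where

$$s=O\Big(d+\frac{\Lambda^2n}{d\,\varepsilon^2}\Big).$$

A suitable $d$ gives $s=O(\Lambda\sqrt n/\varepsilon)$.

*Proof.* Pad databases of size $n-d$ with $d$ copies of a fixed value, and apply Theorem 2 to the resulting mechanism and loss. A padded sample has distance at most $d$ from the original database. For the last claim take $d=\lceil\Lambda\sqrt n/\varepsilon\rceil$. If this exceeds $n/2$, use $s=n$ and a constant query. ∎

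In particular, any family of counting queries that can be answered within $\alpha$ under DP can be answered within $\alpha+O(\Lambda\sqrt n/\varepsilon)$ by sampling alone. This includes databases in which no value occurs twice.

### 4.2 Poisson Sampling

**Corollary 2.** The conclusion of Corollary 1 with $s=O(\Lambda\sqrt n/\varepsilon)$ also holds for Poisson sampling at a suitable rate.

*Proof.* Let $d=12\Lambda\sqrt n/\varepsilon$. If $d>n/4$, use a constant query. Otherwise take $\lambda=1-d/n$. By (A1), the number of omitted entries lies in $[d/2,3d/2]$ except with probability $2\delta$. For these sample sizes use the queries of Corollary 1, and for all others a constant. As in [5], condition on the sample size. Its law does not depend on the data, and the conditional sample is drawn without replacement. ∎

### 4.3 Sampling with Replacement

The analysis of this technique in [5] assumes monotonicity and a condition on the distribution. Our queries need neither, because they are private for all i.i.d. distributions at once.

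**Corollary 3.** Let $F$ be the query of Theorem 2 for $d=m$, so that $s=O(\Lambda^2/\varepsilon^2)$. For every $n\ge m$, the mechanism $F\circ\mathtt{SAMP}^+_{n,m}$ is $(O(\varepsilon m/n),O(\delta m/n))$-DP. Its sample $S$ satisfies $\mathbf E\,L_s(S,F(S))\le\beta+O(\delta)$.

*Proof.* The sample is i.i.d. from $D/n$, which gives the bound on the loss.

Let $D'=D-v+w$ and $\nu_t=((1-t)D+tD')/n$. Fix an event $E$. Let $\varphi(t)=\Pr[F(S)\in E]$ for $S\sim\nu_t^m$, and let $p_u(t)=\Pr[F(T+u)\in E]$ for $T\sim\nu_t^{m-1}$. Since $\varphi$ is an average of the $p_u$, claim 2 of Theorem 2 gives

$$\varphi'=\frac mn(p_w-p_v)\le\frac mn\Big((e^{3\varepsilon}-1)\min_up_u+O(\delta)\Big)\le\frac mn\big((e^{3\varepsilon}-1)\varphi+O(\delta)\big).$$

Grönwall's inequality on $[0,1]$ completes the proof. ∎

For learning problems, the tolerance becomes a small additive risk. Given $\ell:A\times W\to[0,1]$, put $R_\nu(a)=\sum_w\nu(w)\ell(a,w)$. The *excess risk* of $a$ is $R_\nu(a)-\inf R_\nu$.

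**Corollary 4.** For every $(\varepsilon,\delta)$-DP learner $M$ on $m$ entries and every such $\ell$, there is a query $F$ with the privacy guarantees of Theorem 2 for $d=m$ and of Corollary 3. For every $\nu$, its expected excess risk on $S\sim\nu^m$ exceeds that of $M$ by at most

$$O\Big(\sqrt{\Lambda/m}+\Lambda^2/(\varepsilon^2m)+\delta\Big).$$

*Proof.* If $b_0>m$, a constant query suffices. Otherwise take $\mathcal L=\{\ell(\cdot,w):w\in W\}$, and let $G(Q)$ minimize the empirical risk on $S_Q$ up to $\delta$. By (8) and linearity, the samples that are not simple contribute at most the expected excess risk of $M$ plus $O(\delta)$.

For simple $S$ with rounded histogram $Q$, the excess risk is at most $\delta+2\,\mathrm{TV}(S_Q/m,\nu)$. All but $kb$ entries of $S$ lie in a set of $k$ values. By Cauchy–Schwarz,

$$\mathrm{TV}(S_Q/m,\nu)\le2kb/m+\sqrt k\,\|S/m-\nu\|_2 .$$

Finally, $\mathbf E\|S/m-\nu\|_2^2\le1/m$. ∎

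## 5 Limits of Subsampling

The Laplace mechanism estimates any statistic of sensitivity one within $O(1/\varepsilon)$. The next theorem shows that both terms in Corollary 1 are needed even for this task. Omitting many entries destroys information, while omitting few leaves small counts unprotected.

**Theorem 3.** Let $\delta\le\varepsilon^2/30$, and let $d_0$ be an integer with $1\le d_0\le n/2$. There are a set $W$ of size $O(n^2)$ and a statistic $f:\mathcal W_n\to\mathbb Z$ of sensitivity one with the following property. Suppose that $F\circ\mathtt{SAMP}_{n,n-d}$ is $(\varepsilon,\delta)$-DP and, on every database, is within $\alpha$ of $f$ with probability above $1/2$. Then

$$2\alpha\ge d_0\quad\text{if }d\ge d_0,\qquad\qquad 2\alpha+2\ge\min\Big\{n,\frac n{576\,d\varepsilon^2}\Big\}\quad\text{if }d\le n/2 .$$

In particular, if $d_0=\lceil\sqrt n/\varepsilon\rceil\le n/2$, then $\alpha+1=\Omega(\sqrt n/\varepsilon)$ for every sample size.

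*Proof.* Choose a prime $p\in(n,2n]$, and let $W=\{0,1\}\cup([n]\times\mathbb F_p)$. For a polynomial $P$ let $D_P=\{(i,P(i)):i\in[n]\}$. Put $\mathcal C=\{D_P:\deg P<n-d_0\}$ and

$$f(D)=\min\{n-D(0),\ \mathrm{dist}(D,\mathcal C)\}.$$

Write $m=n-d$.

*Many omitted entries.* Let $P$ be uniform of degree less than $n-d_0$, and let $P'=P+X^{n-d_0}$. Then $f(D_P)=0$. Also $f(D_{P'})\ge d_0$, because $P'$ agrees with a polynomial of smaller degree in at most $n-d_0$ points. If $d\ge d_0$, any $m$ values of either polynomial are independent and uniform. The two samples thus have the same law, which forces $2\alpha\ge d_0$.

*Few omitted entries.* Let $D_r$ consist of $r$ ones and $n-r$ zeros, so that $f(D_r)=r$. Let $y_i$ be the answer of $F$ on $i$ ones and $m-i$ zeros. If all $y_i$ are equal, then $2\alpha\ge n$. Otherwise let $j\ge1$ be minimal with $y_j\ne y_0$. The output is always $y_0$ on both $D_0$ and $D_{j-1}$, so $2\alpha+2\ge j+1$.

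A sample of $D_r$ contains $i$ ones with probability

$$H_r(i)=\binom mi\binom d{r-i}\Big/\binom nr .$$

Log-concavity of the binomial coefficients gives $H_{r+1}(i)H_r(j)\ge H_r(i)H_{r+1}(j)$ for $i\ge j$. So if $H_{r+1}(j)>e^\varepsilon H_r(j)$, then $H_{r+1}(i)\ge e^\varepsilon H_r(i)$ for all $i\ge j$. Applying DP to the event that the output differs from $y_0$, we obtain in all cases

$$H_{r+1}(j)\le e^\varepsilon H_r(j)+\delta .$$

Put $\pi(r)=H_r(j)(m+1)/(n+1)$, and $\pi(r)=0$ outside $\{0,\dots,n\}$. This is the law of $j$ plus a beta-binomial variable with $d$ trials and parameters $j+1$ and $m-j+1$. Its variance is

$$\sigma^2=\frac{d(j+1)(m-j+1)(n+2)}{(m+2)^2(m+3)}\le\frac{4d(j+1)}n .$$

Since $\pi(0)=0$, the inequality $\pi(r)\ge e^{-\varepsilon}\pi(r+1)-\delta$ holds for all integers $r$.

Let $I$ be the set of integers within $3\sigma$ of the mean, and let $w=|I|\le6\sigma+1$. Chebyshev's inequality gives $\pi(I)\ge8/9$. Iterating the preceding inequality $w$ times and summing over $I$ gives

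$$\tfrac19\ge\pi(I-w)\ge\tfrac89e^{-\varepsilon w}-w^2\delta .$$

For $w\le3/(2\varepsilon)$ the right side exceeds $0.12$, which is impossible. Hence $6\sigma+1>3/(2\varepsilon)$, and so $\sigma>1/(12\varepsilon)$. It follows that $d\geq 1$ and $j+1>n/(576\,d\varepsilon^2)$. ∎

Let $L$ indicate a deviation from $f$ of more than $2/\varepsilon$. The Laplace mechanism has error $e^{-2}$ for $L$, and $L_s=0$ implies a deviation of at most $s+2/\varepsilon$. Theorem 3 therefore bounds the tolerance from below as well. Taking $d_0=d$ gives the lower bound for each individual $d$.

Property queries, the running example of [5], are cheaper than the worst case.

**Corollary 5.** Fix $\varepsilon\le1$ and $c>0$, and let $\delta=n^{-c}$. Consider $(\varepsilon,\delta)$-DP mechanisms $F\circ\mathtt{SAMP}_{n,m}$ that count the ones in any binary database within $\alpha$, with probability at least $2/3$. The optimal $\alpha$ lies between $\Omega(n^{1/3})$ and $O((n\log n)^{1/3})$, with constants depending on $\varepsilon$ and $c$.

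*Proof.* For $W=\{0,1\}$ every database is simple. Use the construction of Section 4.1, with $\varepsilon$ and $\delta$ reduced by constant factors and $G(Q)=(n/m)\,b\,Q(1)$. By Chebyshev's inequality, the deviation is $O(b+\sqrt d)$ with probability at least $2/3$. Take $d=n-m$ of order $(n\log n)^{2/3}$.

For the lower bound, let the entries be independent fair bits. The number of omitted ones is binomial and independent of the sample, so $\alpha+1=\Omega(\sqrt d)$. Combine this with the second bound of Theorem 3, whose proof uses only binary databases. ∎

Finally, the size of $W$ cannot be removed from Corollaries 1 and 2.

**Theorem 4.** Let $W=\{0,1\}^r$ with $r\ge2000\cdot22^n$. There is a loss $L$ on $\mathcal W_n$ for which a mechanism that ignores the data has error at most $1/10$. Yet every $(1,1/(20n))$-DP mechanism consisting of a query and one of the three sampling techniques, with sample size at most $n$, has error above $2/3$ for $L_{n/100}$.

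*Proof.* Let $A=[r]$. Let $\phi_a(D)$ be the fraction of entries whose bit $a$ is one, and let $\bar\phi$ be its average over $a$. Put $L(D,a)=\mathbf 1[\phi_a(D)>10\bar\phi(D)]$. By Markov's inequality, a uniformly random answer has error at most $1/10$.

Now take a mechanism as in the theorem. For $p\in[0,1]^r$, draw all bits of all entries independently, with bit $a$ having mean $p_a$. Let $q(p)$ be the law of the output $Y$. It is continuous in $p$, so Brouwer's fixed point theorem gives a $p$ with

$$p_a=\min\{1,\ r\,q_a(p)/200\}\qquad\text{for all }a.$$

Reveal the entries one at a time. Consecutive conditional laws of $Y$ are $(1,1/(20n))$-close. Applying (1) at each of the $n$ steps gives $P(Y\mid D)\le(2e)^nq_Y$, except with probability $1/10$.

A database has at most $\binom{2n}n\le4^n$ possible samples. Hence $P(Y\mid D)\ge4^{-n}/10$, except with probability $1/10$. When both bounds hold, $q_Y\ge22^{-n}/10\ge200/r$. Then $p_Y=1$, and so $\phi_Y(D)=1$.

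On the other hand $\mathbf E\,\bar\phi\le1/200$, so $\bar\phi\le0.08$ except with probability $1/16$. If all three bounds hold, then after any change of at most $n/100$ entries we still have $\phi_Y\ge0.99>10\bar\phi$. This happens with probability above $2/3$. ∎

## 6 Conclusion

On a finite domain, deterministic symmetric queries on a sample can replace any approximately differentially private mechanism, with privacy parameters changed by constant factors. For sampling without replacement and small $\delta$, the worst-case price is $\sqrt n/\varepsilon$ entries, up to a factor $O(\Lambda)$. Under statistical privacy no sample is needed. The price then drops to $O(\Lambda^2/\varepsilon^2)$ entries for arbitrary i.i.d. data, and to none if enough entries are diffuse.

Three questions remain open. Our queries are not explicit, and efficient ones would be needed for applications. The factor $\Lambda$ between the upper and lower bounds may be improvable. Finally, Theorem 3 does not cover Poisson sampling, where the sample size is an additional source of randomness.

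## Appendix: Tail Bounds and Couplings

**(A1) Chernoff bound.** Let $X$ be a sum of independent variables in $[0,1]$, or a hypergeometric variable [14]. If $\mathbf EX\le t$ and $0<\gamma\le1$, then each of the events $X\ge\mathbf EX+\gamma t$ and $X\le\mathbf EX-\gamma t$ has probability at most $e^{-\gamma^2t/3}$.

**(A2) Hoeffding's inequality [14].** An average of $N$ independent variables in $[0,1]$ exceeds its mean by $\gamma$ or more with probability at most $e^{-2\gamma^2N}$. The same bound holds for the lower tail.

**(A3) Normalized matching [13,16].** Let $\mathcal B$ be a product of finitely many finite integer intervals, and let $\mathcal B_i$ be its set of points with coordinate sum $i$. Suppose that $\mathcal B_{i-1}$ and $\mathcal B_i$ are nonempty. For every $X\subseteq\mathcal B_{i-1}$, the set $X'\subseteq\mathcal B_i$ of points obtained from $X$ by increasing one coordinate by one satisfies

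$$|X'|/|\mathcal B_i|\ge|X|/|\mathcal B_{i-1}|.$$

By the weighted form of Hall's theorem, the uniform distributions on the two levels therefore have a coupling in which the second point arises from the first by increasing one coordinate by one.
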